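# The Exact Price of Ignoring Measurement Noise in Model-Free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much is lost when temporal-difference control treats a noisy measurement as the state of a fast-sampled system. The answer is governed by a single index $\theta$, computed from the input matrix, the control weight and the two noise covariances. If $\theta<1$, every fixed point of the learning routine costs at most $1/(1-\theta^2)$ times the optimum. This holds in every dimension and for linear as well as nonlinear dynamics. The factor is exact for every choice of the four matrices. If $\theta\ge1$, there are linear plants with attracting fixed points that are arbitrarily far from optimal. In particular, underactuated plants with noise on every sensor have no noise margin at all. For fully actuated linear plants with $\theta<1$, we also prove that sufficiently cautious averaging of past value functions keeps every controller stabilizing, even when the bias is large.**

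***Index Terms*—Linear Quadratic Control, Reinforcement Learning, Measurement Noise, Policy Iteration**

## I. Introduction

Reinforcement Learning (RL) routines based on Temporal Differences (TD) are derived for a Markov state and then run on sensor readings. A control engineer needs to know when this is safe and what it costs.

The Linear Quadratic (LQ) problem is the natural place to ask. With exact state measurements, policy iteration based on least-squares TD [2] has finite-sample guarantees [3], [4]. Adib Yaghmaie, Gustafsson and Ljung [1] add measurement noise and study two routines that are greedy for the average of all past value estimates. They show that the estimates are biased, and they prove stability and convergence when the estimation errors are small. More data does not shrink a bias, so these results leave open what the routines do at a given noise level. The extension to nonlinear systems is also posed in [1].

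Robustness results for policy iteration and gradient methods [5]–[7] treat the bias as a generic perturbation, which must be small relative to constants of the unknown plant. For finite partially observed models, the limits of Q-learning are described in [8], [9], and existence of on-policy fixed points is proved in [10]. Van Roy [11] bounds the loss at on-policy fixed points under state aggregation by an approximation error of the optimal value function. The closest work is that of Gözel [12], who locates and prices the equilibrium of a biased actor-critic for a particular LQ family with one observed coordinate. The critic can also be redesigned so that past observations serve as instruments [13]. Our concern is the uncorrected critic. To our knowledge, no earlier result gives it a plant-independent guarantee or decides when such a guarantee exists.

We work with fast sampling, where the state changes little in one step and the two noises have a fixed ratio per step. The benchmark of [1] is of this kind. There are two contributions.

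1. We find the exact worst-case ratio between the cost of a fixed point and the optimal cost (Theorems 1 and 2). The upper bound also holds for nonlinear systems.
2. For fully actuated linear plants, we show that the condition that makes this ratio finite also makes averaged policy iteration stable (Theorem 3). We give conditions for uniqueness and convergence (Theorems 4 and 5).

Some of the tools have precedents. Testing a Bellman equation under a competing policy is the performance-difference argument [14], and our use of it resembles smoothness proofs for the price of anarchy [15]. We combine it with a standard entropy identity for Fokker–Planck equations [16]. Gradient norms of TD errors appear in [17], and the study of a recursion through its mean dynamics follows [18].

Section II states the problem and Section III identifies what the critic learns. Section IV introduces the index $\theta$. Section V contains the main results, Section VI treats the benchmark, and Section VII concludes. The proofs are in the Appendix.

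## II. Linear Quadratic Problem

### A. Fast-sampled linear Gaussian systems

For $h>0$, consider

$$x_{k+1}=A_hx_k+Bu_k+w_k,\qquad y_k=x_k+v_k,\qquad A_h=I+hA, \tag{1}$$

$$r_k=h^2y_k^TQy_k+u_k^TRu_k . \tag{2}$$

Here $x_k\in\mathbb R^n$, and $w_k\sim\mathcal N(0,W)$, $v_k\sim\mathcal N(0,V)$ are independent white noises. The matrices $B\ne0$, $R>0$, $W>0$ and $0\ne V\ge0$ are fixed throughout, and we put

$$G=BR^{-1}B^T,\qquad \tilde W=W+2V .$$

A *plant* is a pair $(A,Q)$ with $(A,B)$ stabilizable and $Q>0$. The policy $u_k=hKy_k$ has average cost $\lambda_h(K)$. The optimal average cost over all causal controllers, including those with a Kalman filter, is $\lambda_h^*$.

In the variable $\sqrt h\,x_k$, (1) is the Euler discretization of a diffusion with step $h$, and the measurement noise has covariance $hV$. As $h\to0$, this noise has no effect on the normalized optimal cost. Any loss that remains is caused by learning.

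We call $K$ *stabilizing* if $L=A+BK$ is Hurwitz. For such $K$, let $Q_K=Q+K^TRK$ and define $\Sigma$, $X$, $P$ and $J$ by

$$L\Sigma+\Sigma L^T+W=0,\quad X=\Sigma^{-1},\quad L^TP+PL+Q_K=0,\quad J(K)=\mathrm{Tr}(Q_K\Sigma). \tag{3}$$

Then $J(K)=\mathrm{Tr}(PW)$. The Riccati gain $K^*$ attains the minimum $J^*=\mathrm{Tr}(P^*W)$, and $P\ge P^*>0$.

### B. The model-free algorithms

In iteration $i$, Algorithms 2 and 4 of [1] fit a quadratic value function to $\tau$ on-policy samples by least-squares TD. They then collect $\tau'$ probing transitions, separated by $\tau''$ on-policy steps. A regression on these transitions estimates the action-dependent part $u^T(R+\hat N^i)u+2u^T\hat H^iy$ of the Q function. We consider the update

$$hK^{i+1}=-\Big[i_0R+\sum_{j\le i}(R+\hat N^j)\Big]^{-1}\Big[-i_0hRK^1+\sum_{j\le i}\hat H^j\Big]. \tag{4}$$

For $i_0=0$, this is the averaged greedy rule of [1]. A weight $i_0>0$ on the initial gain shortens the first steps. Section VI shows why this is needed.

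With $\alpha_i=1/(i_0+i)$ and $\bar R_i=R+\alpha_i\sum_{j\le i}\hat N^j$, the update reads

$$K^{i+1}=K^i-\alpha_i\bar R_i^{-1}\big[(R+\hat N^i)K^i+\hat H^i/h\big]. \tag{5}$$

## III. Value Functions Learned from Noisy Measurements

### A. Linear systems

For stabilizing $K$, define

$$\tilde L=L-VX,\qquad \tilde L^T\tilde P+\tilde P\tilde L+Q_K=0,\qquad \mathcal T(K)=-R^{-1}B^T\tilde P . \tag{6}$$

By (3), $\tilde L\Sigma+\Sigma\tilde L^T+\tilde W=0$. Hence $\tilde L$ is Hurwitz, $\tilde P>0$ is well defined, and

$$J(K)=\mathrm{Tr}(\tilde P\tilde W). \tag{7}$$

*Lemma 1:* Let $A_h+hBK$ be Schur, let $Y$ be the stationary covariance of $y_k$, and put $\tilde A_h=A_h(I-VY^{-1})$ and $\tilde L_h=\tilde A_h+hBK$. As $\tau,\tau',\tau''\to\infty$, the estimates of both algorithms converge in probability to

$$N=B^T\tilde P_hB,\qquad H=B^T\tilde P_h\tilde A_h,\qquad\text{where }\ \tilde P_h=\tilde L_h^T\tilde P_h\tilde L_h+h^2Q_K .$$

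For stabilizing $K$, the functions $N$, $H/h$ and $\lambda_h/h$ extend analytically in $(h,K)$ to $h=0$. Their values there are $0$, $B^T\tilde P$ and $J(K)$.

Thus the large-sample greedy map $\mathcal T_h(K)=-(R+N)^{-1}H/h$ tends to $\mathcal T$, together with its derivatives, uniformly on compact sets of stabilizing gains. The mean dynamics of (5) at $h=0$ is $\dot K=\mathcal T(K)-K$.

*Definition 1:* An *equilibrium* is a stabilizing gain with $\mathcal T(K)=K$. It is *attracting* if $D\mathcal T(K)-I$ is Hurwitz.

*Remark 1:* Given $y_k$, the variables $x_k$ and $v_k$ are dependent, and $\mathbf E[v_k|y_k]=VY^{-1}y_k$. This dependence is omitted in [1, Lemma 9], so we use neither that lemma nor its consequences. It is the source of the fictitious damping $-VX$ in (6).

### B. Nonlinear systems

In the rescaled variables, the nonlinear version of (1) under a policy $\pi$ is

$$x_{k+1}=x_k+h\big(f(x_k)+B\pi(y_k)\big)+\sqrt h\,w_k,\qquad y_k=x_k+\sqrt h\,v_k. \tag{8}$$

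The cost rate is $r=q+\pi^TR\pi$ with $q\ge0$. Call a smooth function *tempered* if it and all its derivatives have polynomial growth. We assume that $f$ and $q$ are tempered, and write

$$\mathcal L_\pi\phi=(f+B\pi)^T\nabla\phi+\tfrac12\mathrm{Tr}(W\nabla^2\phi).$$

A tempered policy is *admissible* if $\mathcal L_\pi$ has an invariant probability density $p>0$ with finite moments of all orders and with $\log p$ tempered. Its cost is $J(\pi)=\int rp$, and $J^*$ is the infimum over admissible policies. Stabilizing linear policies of linear plants are admissible.

For a tempered critic $\phi$, define the residual

$$\delta=r-J(\pi)+\mathcal L_\pi\phi+\frac{\operatorname{div}(pV\nabla\phi)}{p}. \tag{9}$$

*Lemma 2:* Let $\pi$ be admissible. Suppose that (8) has stationary laws that converge weakly to $p$ as $h\to0$, with every moment bounded. Then, for tempered $\phi$ and $\psi$,

$$\frac1h\,\mathbf E\Big[\psi(y_k)\big(h\,r(y_k)-h\,\mathbf E\,r(y_k)+\phi(y_{k+1})-\phi(y_k)\big)\Big]\longrightarrow\int\psi\,\delta\,p .$$

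With unrestricted features $\psi$, the limiting TD equation is therefore $\delta=0$. An admissible policy is an *equilibrium* if it is greedy, $\pi=-\frac12R^{-1}B^T\nabla\phi$, for a tempered critic with $\delta=0$. For a linear plant and $\phi=x^T\tilde Px$, the equation $\delta=0$ is (6)–(7), so this extends Definition 1.

## IV. The Noise Index

*Definition 2:* The *noise index* $\theta$ is the smallest nonnegative number such that, for all $g,d\in\mathbb R^n$,

$$d^T\tilde Wd\le2d^TVg\quad\Longrightarrow\quad d^TGd\le\theta^2g^TGg . \tag{10}$$

If there is no such number, $\theta=\infty$.

The index depends on neither the drift nor the state cost. When $\operatorname{rank}B=n$, let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $W^{-1}G$.

*Lemma 3:*

1. A finite number $\theta$ satisfies (10) if and only if there is $\sigma>0$ such that, for all $g,d$,
$$d^TGd-\sigma\big(d^T\tilde Wd-2d^TVg\big)\le\theta^2g^TGg . \tag{11}$$
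This is a linear matrix inequality in $(\theta^2,\sigma)$.
2. If $V=\varepsilon W$ and $\operatorname{rank}B=n$, then $\displaystyle\theta=\frac{\varepsilon}{1+2\varepsilon}\cdot\frac{1+\kappa}{\sqrt\kappa}$.
3. If $V$ is a multiple of $G$, then $\theta=2\nu/(1+2\nu)$, where $\nu$ is the largest eigenvalue of $W^{-1}V$.
4. If the range of $V$ is not contained in that of $B$, then $\theta=\infty$.

The index bounds the relative error of the learned greedy step. For a given stabilizing $K$, let $\langle M_1,M_2\rangle=\mathrm{Tr}(M_1^TRM_2\Sigma)$, with norm $\|\cdot\|_K$. Let $K_+=-R^{-1}B^TP$ be the greedy gain without measurement noise.

*Lemma 4:* If $\theta<\infty$, then $\|\mathcal T(K)-K_+\|_K\le\theta\|K_+\|_K$ for every plant and every stabilizing $K$.

## V. Analysis of the Algorithms

### A. Performance

*Theorem 1:* Let $\theta<1$. Let $\phi$ be a tempered critic whose greedy policy $\pi$ is admissible, and let $\delta$ be its residual (9). Let $\pi_c$ be any admissible policy, and let $\mathbf E_c$ denote expectation under its invariant density. Then

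$$J(\pi)\le\mathbf E_c\Big[q+\frac{\pi_c^TR\pi_c}{1-\theta^2}\Big]-\mathbf E_c[\delta]. \tag{12}$$

In particular, every equilibrium of every linear or nonlinear system satisfies

$$J(\pi)\le\frac{J^*}{1-\theta^2}.$$

So ignoring the measurement noise is never worse than paying $1/(1-\theta^2)$ times as much for control effort. The last term of (12) accounts for a critic that has not converged or is confined to a function class.

*Theorem 2:* For every fixed $(B,R,W,V)$,

$$\sup_{\text{plants }(A,Q)}\ \ \sup_{\text{equilibria }K}\ \frac{J(K)}{J^*}=\begin{cases}\dfrac1{1-\theta^2},&\theta<1,\\[2mm]\infty,&\theta\ge1.\end{cases} \tag{13}$$

The value is the same if only attracting equilibria are counted.

By Lemma 1 and the implicit function theorem, attracting equilibria persist as fixed points of $\mathcal T_h$ for small $h>0$. Lemma 3 makes (13) explicit.

*Corollary 1:* Call the value of (13) the *price*.

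1. If $V$ is a multiple of $G$, the price is $(1+2\nu)^2/(1+4\nu)$. It is finite at every noise level.
2. If $V=\varepsilon W$ and $\operatorname{rank}B=n$, the price is finite if and only if $\varepsilon(\sqrt\kappa-1)^2<\sqrt\kappa$.
3. If $V>0$ and $\operatorname{rank}B<n$, the price is infinite, however small $V$ is.

### B. Stability and uniqueness

Let $\mathfrak e_i=\|\hat N^i-N^i\|+\|\hat H^i-H^i\|/h$, where $N^i,H^i$ are the limits in Lemma 1 at $K^i$. This is the sampling error alone. It excludes the bias, so longer rollouts make it small.

*Theorem 3:* Let $\theta<1$ and $\operatorname{rank}B=n$, and fix a plant. An equilibrium exists. Moreover, there is a constant $\bar J$ with the following property. For every stabilizing $K^1$, there is $\omega>0$ such that, if $h\le\omega$, $i_0\ge1/\omega$ and $\mathfrak e_i\le\omega$ for all $i$, then:

1. Every gain $hK^i$ generated by (4) stabilizes (1), and $J(K^i)\le\bar J$ for all large $i$.
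2. If $\mathfrak e_i\to0$ and $K^i\to K$, then
$$\lambda_h(K)\le\Big(\frac1{1-\theta^2}+o(1)\Big)\lambda_h^*,$$
where $o(1)\to0$ as $h\to0$, uniformly over such limits $K$.

When $V>0$, the rank condition follows from $\theta<1$ by Lemma 3.

*Theorem 4:* Let $\operatorname{rank}B=n$ and $V\le W/(8\kappa)$. Then every plant has exactly one equilibrium. The spectral radius of $D\mathcal T$ there is below $0.91$, so the equilibrium is attracting.

## VI. The Data Center Benchmark

For symmetric systems, the limiting routine converges at every noise level and attains the bound (12).

*Theorem 5:* Let $B=R=W=I$, $V=\varepsilon I$ and $A=A^T$. Let $K^1$ be symmetric and stabilizing, and let $i_0$ be large enough. Then $K^{i+1}=K^i+\alpha_i(\mathcal T(K^i)-K^i)$ converges to $-P_\theta/(1+2\varepsilon)$, where $P_\theta>0$ solves

$$AP_\theta+P_\theta A-(1-\theta^2)P_\theta^2+Q=0,\qquad\theta=\frac{2\varepsilon}{1+2\varepsilon}. \tag{14}$$

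The limiting cost is $\mathrm{Tr}P_\theta$, the optimal cost for the control weight $I/(1-\theta^2)$.

The cooling example of [1] is (1)–(2) with $h=0.01$, $B=R=W=V=I$, $Q=10I$, and a symmetric $A$ with eigenvalues $1$ and $1\pm\sqrt2$. Hence $\theta=2/3$ and the price is $9/5$.

In the limit $h\to0$, the Riccati equations give $J^*\approx13.48$ and $\mathrm{Tr}P_\theta\approx20.39$. The routine therefore settles about 51% above the optimum. The excess of 4–5% reported in [1] was measured after three iterations, and this calculation suggests that it reflects early stopping.

The example also shows the role of $i_0$. Here $\mathcal T(K^*)=-P^*/3$. On the most unstable mode, this gain has magnitude $2.13$, against an open-loop eigenvalue of $2.41$. One full greedy step from the optimal gain destabilizes the plant, even with unlimited data.

## VII. Conclusion and Future Works

Under fast sampling, the fixed points of TD control with noisy measurements have a plant-independent guarantee exactly when $\theta<1$, and the best guarantee is $1/(1-\theta^2)$. For fully actuated linear plants, the same condition makes cautious averaging stable.

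Three questions remain open. We have not proved that the iterates converge whenever $\theta<1$: convergence is local in Theorem 4 and restricted to symmetric systems in Theorem 5. For nonlinear systems, we bound every equilibrium but do not prove that one exists. Finally, the admissible sampling period in Theorem 3 depends on the plant, and we have not determined the exact price at a fixed $h>0$.

## Appendix: The Proofs

We repeatedly use the following identity. For symmetric $D,M$ and any square $F$,

$$\mathrm{Tr}\big(MDM(F^TD+DF)\big)=\mathrm{Tr}\big(DMD(FM+MF^T)\big). \tag{15}$$

### A. Proof of Lemma 1

Let $y_k$ have its stationary law, and let $u_k=hKy_k+\eta_k$ with independent probing noise $\eta_k$. We have $y_{k+1}=A_h(y_k-v_k)+Bu_k+w_k+v_{k+1}$. Given $(y_k,u_k)$, this vector is Gaussian with mean $\tilde A_hy_k+Bu_k$ and covariance

$$\tilde W_h=W+V+A_h(V-VY^{-1}V)A_h^T>0 .$$

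Without probing, stationarity gives $Y=\tilde L_hY\tilde L_h^T+\tilde W_h$. Hence $\tilde L_h$ is Schur and $\mathrm{Tr}(\tilde P_h\tilde W_h)=h^2\mathrm{Tr}(Q_KY)=\lambda_h$. The on-policy TD error of $y^T\tilde P_hy$ therefore has zero mean given $y_k$, and $\tilde P_h$ solves the population form of [1, (22)].

This solution is unique. Indeed, for a nonzero quadratic form $m$,

$$\mathbf E\big[m(y_k)(m(y_k)-m(y_{k+1}))\big]=\tfrac12\mathbf E\big[(m(y_k)-m(y_{k+1}))^2\big]>0 .$$

On a probing transition,

$$\mathbf E[y_{k+1}^T\tilde P_hy_{k+1}|y_k,u_k]-\lambda_h=(\tilde A_hy_k+Bu_k)^T\tilde P_h(\tilde A_hy_k+Bu_k).$$

So the regressions [1, (27)] and [1, (31)] are correctly specified, and their coefficients give $N$ and $H$. Their moment matrices are nonsingular for nondegenerate probing noise. The data are Gaussian with exponentially decaying correlations, and the law at probing times tends to the stationary law as $\tau''\to\infty$. The sample moments, and hence the estimates, converge in probability.

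Write $hY=S_h+hV$, $\tilde L_h=I+h\bar L$ and $\tilde P_h=h\bar P$. Then

$$LS_h+S_hL^T+hLS_hL^T+W+h^2BKVK^TB^T=0,$$

$$\bar L=L-A_hV(S_h+hV)^{-1},\qquad\bar L^T\bar P+\bar P\bar L+h\bar L^T\bar P\bar L+Q_K=0 .$$

At $h=0$, these are the nonsingular linear equations (3) and (6). Analyticity and the stated values follow. ∎

### B. Proof of Lemma 2

Expand at $x_k$. With remainders bounded by polynomials in $(x_k,v_k)$,

$$\mathbf E[\phi(y_{k+1})|x_k,v_k]=\phi+h\mathcal L_\pi\phi+\tfrac h2\mathrm{Tr}(V\nabla^2\phi)+O(h^{3/2}),$$

$$\phi(y_k)=\phi+\sqrt h\,v_k^T\nabla\phi+\tfrac h2v_k^T\nabla^2\phi\,v_k+O(h^{3/2}),$$

$$\psi(y_k)=\psi+\sqrt h\,v_k^T\nabla\psi+O(h).$$

Since $v_k$ is independent of $x_k$, the expression in the lemma tends to

$$\int\big[\psi\,(r-J(\pi)+\mathcal L_\pi\phi)-\nabla\psi^TV\nabla\phi\big]p .$$

Integrate the last term by parts. ∎

### C. Proof of Lemma 3

1) We use the S-lemma [19]: if $f_0,f_1$ are real quadratic forms and $f_1$ takes a negative value, then $f_1\le0\Rightarrow f_0\le0$ holds if and only if $f_0\le\sigma f_1$ for some $\sigma\ge0$. It applies because $V\ne0$. Taking $g=0$ shows that $\sigma>0$.

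2) Choose coordinates with $W=I$ and $G=\operatorname{diag}(\gamma_j)$. Put $c=1+2\varepsilon$ and $t_j=\gamma_j/(\sigma c)$. Then (11) says that $\theta^2t_j(1-t_j)\ge\varepsilon^2/c^2$ for all $j$. The largest value of $\min_jt_j(1-t_j)$ over $\sigma$ is $\kappa/(1+\kappa)^2$, attained when $t_{\min}+t_{\max}=1$.

3) The premise of (10) gives $(2+1/\nu)d^TVd\le2d^TVg$. The Cauchy–Schwarz inequality yields $\theta\le2\nu/(1+2\nu)$. Equality holds for $Vg=\nu Wg$ and $d=2\nu g/(1+2\nu)$.

4) Choose $g$ with $Gg=0$ and $Vg\ne0$. The premise of (10) holds on an open set of vectors $d$, and one of them has $d^TGd>0$. ∎

### D. Proof of Lemma 4

The matrix $D=P-\tilde P$ satisfies $L^TD+DL+XV\tilde P+\tilde PVX=0$. Multiply by $\Sigma D\Sigma$ and use (15). This gives $\mathrm{Tr}(DWD\Sigma)=2\mathrm{Tr}(DV\tilde P\Sigma)$, or equivalently

$$\mathrm{Tr}(D\tilde WD\Sigma)=2\mathrm{Tr}(DVP\Sigma).$$

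Now average (11) with $g=Px$, $d=Dx$ and $x\sim\mathcal N(0,\Sigma)$. The term in $\sigma$ vanishes. What remains is $\mathrm{Tr}(DGD\Sigma)\le\theta^2\mathrm{Tr}(PGP\Sigma)$, which is the claim. ∎

### E. Proof of Theorem 1

Let $p$ and $p_c$ be the two invariant densities, and take $\sigma$ from (11). Define

$$\ell=\log(p/p_c),\qquad a=\tfrac12\nabla\phi,\qquad d=\nabla\ell/\sigma,\qquad g=a+d .$$

Then $B\pi=-Ga$ and $\pi^TR\pi=a^TGa$. In every integration by parts below, the flux is $p_c$ times a tempered function, so there are no boundary terms.

For tempered $\psi$, invariance of $p_c$ gives

$$\mathbf E_c[\mathcal L_\pi\psi]=\mathbf E_c[(\mathcal L_\pi-\mathcal L_{\pi_c})\psi]=-\mathbf E_c[(Ga+B\pi_c)^T\nabla\psi]. \tag{16}$$

Since $p_c/p=e^{-\ell}$, we also have

$$\mathbf E_c\Big[\frac{\operatorname{div}(pV\nabla\phi)}p\Big]=\int e^{-\ell}\operatorname{div}(pV\nabla\phi)=\mathbf E_c[\nabla\ell^TV\nabla\phi].$$

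Averaging (9) under $p_c$ therefore gives

$$J(\pi)+\mathbf E_c[\delta]=\mathbf E_c\big[q-a^TGa-2a^TB\pi_c+2\sigma d^TVa\big]. \tag{17}$$

Next, invariance of $p$ gives

$$0=\int p\,\mathcal L_\pi e^{-\ell}=\mathbf E_c\big[-\mathcal L_\pi\ell+\tfrac12\nabla\ell^TW\nabla\ell\big].$$

Apply (16) with $\psi=\ell$ and multiply by $-2/\sigma$:

$$0=\mathbf E_c\big[-2d^TGa-2d^TB\pi_c-\sigma d^TWd\big]. \tag{18}$$

Add (17) and (18), and substitute $a=g-d$. The integrand becomes

$$q-g^TGg-2g^TB\pi_c+\Big[d^TGd-\sigma\big(d^T\tilde Wd-2d^TVg\big)\Big].$$

By (11) and completion of the square, it is at most

$$q-(1-\theta^2)g^TGg-2g^TB\pi_c\le q+\frac{\pi_c^TR\pi_c}{1-\theta^2}.$$

This proves (12). At an equilibrium, $\delta=0$. Use $q\ge0$ and take the infimum over $\pi_c$. ∎

### F. Proof of Theorem 2

The upper bound is Theorem 1 with $\pi_c(x)=K^*x$. For the lower bound, we build a plant with one slow unstable mode. Its left eigenvector is $g$, but the critic takes it to be $g-d$.

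*Step 1: Choice of directions.* If $n\ge2$, fix $0<\vartheta<\min(\theta,1)$. We claim that there are $g,d$ with

$$\gamma:=g^TGg>0,\qquad d^T\tilde Wd=2d^TVg,\qquad d^TGd=\vartheta^2\gamma . \tag{19}$$

By Definition 2, some pair satisfies the premise of (10) and $d^TGd>\vartheta^2g^TGg$. Shrink $d$ slightly to make the premise strict, and then perturb $g$ so that $g^TGg>0$. For this $g$, the premise defines a solid ellipsoid whose boundary is connected and contains $0$. The convex function $d^TGd$ attains its maximum on that boundary, so it also takes the value $\vartheta^2\gamma$ there.

If $n=1$, then $\theta=2V/\tilde W<1$, and we take $\vartheta=\theta$, $g=1$ and $d=\theta$.

By (19), $Vg-\tilde Wd/2$ is orthogonal to $d\ne0$. It therefore equals $Sd$ for some skew-symmetric $S$. Put $a=g-d$. Then

$$b:=(S+W/2)g=(S+\tilde W/2)a,$$

and $2g^Tb=g^TWg>0$, $2a^Tb=a^T\tilde Wa>0$. Let $\Pi$ be the orthogonal projection onto $b^\perp$, and set

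$$F=(S-W/2)\Pi,\qquad\tilde F=F-V\Pi=(S-\tilde W/2)\Pi .$$

Both matrices annihilate $b$, and their compressions to $b^\perp$ have negative definite symmetric parts. Each thus has a simple zero eigenvalue, and its other eigenvalues have negative real parts. Also $g^TF=0$ and $a^T\tilde F=0$.

For $z,q_0>0$, take

$$A=\frac Fz+\frac I{g^Tb},\qquad Q=\frac{q_0}{|b|^2}I .$$

*Step 2: The limit $z\to0$.* Consider gains with $1+g^TBKb<0$. Put $s=-1/(1+g^TBKb)$ and $L_0=I/(g^Tb)+BK$. The covariance equation is

$$F\Sigma+\Sigma F^T+z(L_0\Sigma+\Sigma L_0^T+W)=0. \tag{20}$$

On symmetric matrices, the map $\Sigma\mapsto F\Sigma+\Sigma F^T$ has kernel spanned by $bb^T$ and range $\{M:g^TMg=0\}$. Split (20) into its component in this range and the scalar equation $g^T(\cdot)g=0$, and divide the latter by $z$. The resulting linear system is nonsingular at $z=0$, with solution $sbb^T$. Hence $\Sigma$ is analytic in $(z,K)$ near $z=0$, and

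$$\Sigma=sbb^T+z\Sigma_1+O(z^2).$$

Compress the first-order terms of (20) to $b^\perp$. Since $\Pi(F+F^T)\Pi=-\Pi W\Pi$, uniqueness for this Lyapunov equation gives $\Pi\Sigma_1\Pi=\Pi$. In an orthonormal basis starting with $b/|b|$,

$$\Sigma=\begin{bmatrix}s|b|^2+O(z)&O(z)\\O(z)&zI+O(z^2)\end{bmatrix}.$$

For small $z>0$, this matrix is positive definite. So $K$ is stabilizing and $(A,Q)$ is a plant. Block inversion shows that $zX$ is analytic and equals $\Pi$ at $z=0$. Consequently, $z\tilde L$ is analytic and equals $\tilde F$ at $z=0$.

By (6) and (7), $\tilde P$ solves

$$(z\tilde L)^T\tilde P+\tilde P(z\tilde L)=-zQ_K,\qquad\mathrm{Tr}(\tilde P\tilde W)=J(K).$$

At $z=0$, the kernel of the first equation is spanned by $aa^T$, so the combined system has full column rank. Therefore $\tilde P$ also extends analytically, with value $J(K)aa^T/(2a^Tb)$. At $z=0$ we obtain

$$J(K)=\frac{q_0+b^TK^TRKb}{-1-g^TBKb},\qquad\mathcal T(K)=\frac{J(K)}2K_a,\qquad K_a=-\frac{R^{-1}B^Taa^T}{a^Tb}. \tag{21}$$

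*Step 3: The equilibrium.* Put $\alpha=a^TGa$, $\beta=g^TGa$ and

$$\mu=2\beta-\alpha=(1-\vartheta^2)\gamma>0 .$$

By (21), $J(kK_a)=(q_0+\alpha k^2)/(\beta k-1)$ when $\beta k>1$. Such a gain is a fixed point if $\mu k^2-2k-q_0=0$. The positive root satisfies $k>2/\mu\ge1/\beta$, and its cost is $2k>4/\mu$.

The derivative $D\mathcal T$ at this point has rank at most one. Its only possibly nonzero eigenvalue is

$$\frac12\frac{d}{dk}J(kK_a)=\frac{k(\alpha-\beta)}{\beta k-1},$$

which is less than $1$ because $\mu k>1$. By the implicit function theorem, there is an attracting equilibrium $K_z$ for small $z>0$, and $J(K_z)\to2k$.

Finally, choose a gain with $Kb=-(2/\gamma)R^{-1}B^Tg$. By (21), its cost tends to $q_0+4/\gamma$. Hence

$$\liminf_{z\to0}\frac{J(K_z)}{J^*}\ge\frac{4/\mu}{q_0+4/\gamma}.$$

As $q_0\to0$, the right side tends to $1/(1-\vartheta^2)$. For $n\ge2$, let $\vartheta\uparrow\min(\theta,1)$. ∎

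### G. Proof of Theorem 3

Constants $C$ depend only on the plant and the fixed matrices.

*Step 1: Sublevel sets of $J$ are compact.* By (3),

$$(K-K_+)^TR(K-K_+)=PGP-A^TP-PA-Q. \tag{22}$$

A bound on $J=\mathrm{Tr}(PW)$ bounds $P$, and then (22) bounds $K$. A limit of such pairs solves $L^TP+PL+Q_K=0$ with $P\ge0$ and $Q_K>0$. The limiting gain is therefore stabilizing.

*Step 2: The biased step decreases a large cost.* Differentiating (3) gives $DJ(K)[\Delta]=2\langle K-K_+,\Delta\rangle$. By Lemma 4,

$$DJ(K)[\mathcal T(K)-K]\le-2\|K-K_+\|_K\big(\|K-K_+\|_K-\theta\|K_+\|_K\big). \tag{23}$$

This is negative outside $\mathcal B=\{K:\|K-K_+\|_K\le\theta\|K_+\|_K\}$. We show that $J$ is bounded on $\mathcal B$.

Multiply (22) by $\Sigma$ and take the trace. Since $G>0$, on $\mathcal B$ we get

$$(1-\theta^2)\|K_+\|_K^2\le2\mathrm{Tr}(PA\Sigma)+\mathrm{Tr}(Q\Sigma)\le C\big(\|K_+\|_K\sqrt{\mathrm{Tr}\,\Sigma}+\mathrm{Tr}\,\Sigma\big).$$

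Hence $\|K_+\|_K^2\le C\,\mathrm{Tr}\,\Sigma$. On the other hand, (3), (15) and $P\ge P^*$ give

$$C\|K_+\|_K^2\ge\mathrm{Tr}(PWP\Sigma)=\mathrm{Tr}(\Sigma P\Sigma Q_K)\ge\lambda_{\min}(P^*)\lambda_{\min}(Q)\frac{(\mathrm{Tr}\,\Sigma)^2}n .$$

Together these inequalities bound $\mathrm{Tr}\,\Sigma$ and $\|K_+\|_K$. Since $\|K\|_K\le2\|K_+\|_K$ on $\mathcal B$, the cost $J=\mathrm{Tr}(Q\Sigma)+\|K\|_K^2$ is at most some constant $J_0$ there.

*Step 3: Existence.* By (23), $K-\mathcal T(K)$ and $\nabla J$ have positive Frobenius inner product on the boundary of $\Omega=\{J<J_0+1\}$. They therefore have the same Brouwer degree on $\Omega$. The only zero of $\nabla J$ is $K^*$. Since $DP(K^*)=0$, the Hessian there is $2\|\cdot\|_{K^*}^2>0$. The degree is thus one, and an equilibrium exists. By (23), all equilibria lie in $\Omega$.

*Step 4: The iterates.* Put $\bar J=J_0+2$ and $\mathcal K=\{J\le\max(J(K^1),\bar J)\}$. If $K^1,\dots,K^i\in\mathcal K$, then (5) and Lemma 1 give

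$$K^{i+1}=K^i+\alpha_i\big(\mathcal T(K^i)-K^i+O(\omega)\big),\qquad\alpha_i\le\omega,$$

uniformly in $i$. On the compact set $\mathcal K\setminus\Omega$, the derivative in (23) is at most $-2c_1$ for some $c_1>0$. For small $\omega$, it follows that

- $J(K^{i+1})\le J(K^i)-c_1\alpha_i$ if $K^i\in\mathcal K\setminus\Omega$;
- $J(K^{i+1})\le\bar J$ if $K^i\in\Omega$.

By induction, all iterates lie in $\mathcal K$. As $\sum\alpha_i=\infty$, they reach $\Omega$, and afterwards $J(K^i)\le\bar J$. For small $h$, the matrix $I+hL$ is Schur for every gain in $\mathcal K$. This proves part 1.

Suppose that $\mathfrak e_i\to0$ and $K^i\to K$. Then $(K^{i+1}-K^i)/\alpha_i\to\mathcal T_h(K)-K$, and this limit vanishes because $\sum\alpha_i=\infty$. As $h\to0$, fixed points of $\mathcal T_h$ in $\{J\le\bar J\}$ accumulate only at equilibria. Lemma 1 and Theorem 1 give

$$\lambda_h(K)/h\le J^*/(1-\theta^2)+o(1).$$

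Finally, $\lambda_h^*$ is at least the optimal cost with exact state measurements. That cost is $h\,\mathrm{Tr}(P_hW)$, where $P_h$ is the unique positive definite solution of

$$A^TP_h+P_hA+hA^TP_hA+Q=A_h^TP_hB(R+hB^TP_hB)^{-1}B^TP_hA_h .$$

Since $A+BK^*$ is Hurwitz, the implicit function theorem gives $P_h\to P^*$. This proves part 2. ∎

### H. Proof of Theorem 4

Choose coordinates with $W=I$. Then $\gamma I\le G\le\kappa\gamma I$ for some $\gamma>0$, and $V\le\varepsilon I$ with $\varepsilon=1/(8\kappa)$. The premise of (10) gives $|d|\le2\varepsilon|g|$, so $\theta\le2\varepsilon\sqrt\kappa<1$.

Let $K$ be an equilibrium, and write $|D|_\Sigma=\|D\Sigma^{1/2}\|_F$. The range of $D\mathcal T(K)$ consists of directions $-R^{-1}B^T\Delta$ with $\Delta$ symmetric. Let $E$ and $D$ be the derivatives of $X$ and $\tilde P$ in such a direction. We show that $\Delta\mapsto D$ is a contraction.

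Differentiating $L^TX+XL+X^2=0$ gives

$$(L+X)^TE+E(L+X)=\Delta GX+XG\Delta .$$

We have $(L+X)\Sigma+\Sigma(L+X)^T=I$. By (15), $|E|_\Sigma^2=2\mathrm{Tr}(EG\Delta\Sigma)$, and so

$$|E|_\Sigma\le2\kappa\gamma|\Delta|_\Sigma. \tag{24}$$

Now differentiate (6). The terms containing the change of gain cancel because $RK+B^T\tilde P=0$, leaving

$$\tilde L^TD+D\tilde L=EV\tilde P+\tilde PVE. \tag{25}$$

At the equilibrium,

$$\tilde L^TX+X\tilde L=-X\tilde WX,\qquad\tilde L^T\tilde P+\tilde P\tilde L=-Q-\tilde PG\tilde P. \tag{26}$$

If $\tilde Px=\mu Xx$, then (26) gives $\mu\,x^TX\tilde WXx\ge\mu^2x^TXGXx$. Hence $\gamma\tilde P\le(1+2\varepsilon)X\le\frac54X$. With (26), the matrix $M=(X+\gamma\tilde P)^{-1}$ satisfies

$$\tfrac49\Sigma\le M\le\Sigma,\qquad\tilde LM+M\tilde L^T\le-M(X^2+\gamma^2\tilde P^2)M .$$

Put $s=\|XMDM^{1/2}\|_F$ and $t=\gamma\|\tilde PMDM^{1/2}\|_F$. Multiply (25) by $MDM$, and use (15) and (24):

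$$s^2+t^2\le\frac{2\varepsilon}\gamma|E|_\Sigma\,t\le\frac12|\Delta|_\Sigma\,t .$$

This implies $s+t\le(1+\sqrt2)|\Delta|_\Sigma/4$. Therefore

$$|D|_\Sigma\le\tfrac32\|DM^{1/2}\|_F\le\tfrac32(s+t)\le\tfrac38(1+\sqrt2)|\Delta|_\Sigma ,$$

and the constant is below $0.91$. Every zero of $K-\mathcal T(K)$ is thus nondegenerate with index $+1$. The total degree is one by Step 3 of Appendix G, so there is exactly one zero. ∎

### I. Proof of Theorem 5

Put $c=1+2\varepsilon$. The iterates are symmetric, and Step 4 of Appendix G keeps them in a compact set of stabilizing gains. For symmetric $K$, we have $X=-2L$, $\tilde L=cL$ and $\mathcal T(K)=-P/c$.

Let $Z=K-\mathcal T(K)$ and

$$U(K)=\mathrm{Tr}\big(cAK^2+\tfrac13(2c-1)K^3-QK\big).$$

By (3), on symmetric matrices,

$$\nabla U=c(AK+KA)+(2c-1)K^2-Q=c(LZ+ZL).$$

Since $L$ is uniformly negative definite along the iterates, there are $c_1,C>0$ with

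$$U(K^{i+1})\ge U(K^i)+c_1\alpha_i\|Z^i\|_F^2-C\alpha_i^2 .$$

Hence $\sum\alpha_i\|Z^i\|_F^2<\infty$. Together with $\sum\alpha_i=\infty$ and $\|Z^{i+1}-Z^i\|_F=O(\alpha_i)$, this gives $Z^i\to0$.

At any limit point, $-cK=P>0$ and $\nabla U=0$. As $(2c-1)/c^2=1-\theta^2$, the matrix $P$ is the unique positive definite solution of (14). The limit point is therefore unique, and its cost is $\mathrm{Tr}P_\theta$. ∎

## References

[1] F. Adib Yaghmaie, F. Gustafsson, and L. Ljung, "Linear quadratic control using model-free reinforcement learning," *IEEE Trans. Automatic Control*, vol. 68, no. 2, pp. 737–752, 2023.

[2] S. J. Bradtke and A. G. Barto, "Linear least-squares algorithms for temporal difference learning," *Machine Learning*, vol. 22, pp. 33–57, 1996.

[3] Y. Abbasi-Yadkori, N. Lazic, and C. Szepesvári, "Model-free linear quadratic control via reduction to expert prediction," in *AISTATS*, 2019.

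[4] K. Krauth, S. Tu, and B. Recht, "Finite-time analysis of approximate policy iteration for the linear quadratic regulator," in *NeurIPS*, 2019.

[5] B. Pang and Z.-P. Jiang, "Robust reinforcement learning: A case study in linear quadratic regulation," in *AAAI*, 2021.

[6] "Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule," arXiv:2612.16097, 2026.

[7] B. Song, S. Weissmann, M. Staudigl, and A. Iannelli, "Biased stochastic gradient descent under local geometry, with application to data-driven LQR," arXiv:2602.18933, 2026.

[8] S. P. Singh, T. Jaakkola, and M. I. Jordan, "Learning without state-estimation in partially observable Markovian decision processes," in *ICML*, 1994.

[9] A. D. Kara and S. Yüksel, "Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability," *Mathematics of Operations Research*, vol. 48, 2023.

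[10] T. J. Perkins and M. D. Pendrith, "On the existence of fixed points for Q-learning and Sarsa in partially observable domains," in *ICML*, 2002.

[11] B. Van Roy, "Performance loss bounds for approximate value iteration with state aggregation," *Mathematics of Operations Research*, vol. 31, no. 2, 2006.

[12] I. Gözel, "Learning suffers more than the policy class under partial observability: A closed-form analysis," arXiv:2608.07228, 2026.

[13] M. Uehara et al., "Future-dependent value-based off-policy evaluation in POMDPs," in *NeurIPS*, 2023.

[14] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *ICML*, 2002.

[15] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, vol. 62, no. 5, 2015.

[16] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*. American Mathematical Society, 2015.

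[17] Y. Ollivier, "Approximate temporal difference learning is a gradient descent for reversible policies," arXiv:1805.00869, 2018.

[18] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Automatic Control*, vol. 22, no. 4, pp. 551–575, 1977.

[19] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, vol. 49, no. 3, pp. 371–418, 2007.
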